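\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\ee}{\mathrm e}
\newcommand{\tx}{\tilde x}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}

\title{Neuron Condensation from Every Initialization:\\
Sharp Rates for Two-Layer ReLU Networks with Weight Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under weight decay, the neurons of a two-layer ReLU network gather around a few directions. Xu, Lin, Zhou and Xu (2026) proved exponential angular contraction for scalar inputs. They assume that the neurons are exactly balanced and lie near a smooth extremum of the residual correlation field that stays deep and drifts slowly forever. We remove these hypotheses. For almost every training set, in any input dimension, at any width and from any initialization, gradient flow with weight decay $\lambda>0$ converges exponentially. Each neuron either has norm $O(\ee^{-\lambda t})$ or aligns exponentially with one of finitely many directions, whose number is bounded independently of the width. For the flow of the limiting subdifferential, every surviving group has angular diameter $(\kappa+o(1))\ee^{-\lambda t}$, including groups on activation boundaries. The exponent $\lambda$ is optimal. The exceptional training sets cannot be removed: for a three-point example, condensation is no faster than $1/t$ on an open set of initializations.
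\end{abstract}

\section{Introduction}

A trained network often uses far fewer features than it has neurons. One route to such a representation is condensation, in which the input weights of many neurons become parallel \citep{maennel,luo}. Most of the theory concerns small initialization, where neurons turn before the network begins to fit the data.

\citet{xu} showed that weight decay produces condensation from a large initialization as well. They describe three stages of training, namely fitting, compression and condensation, in terms of a residual correlation field. Their main result (Theorem~6 there) concerns scalar inputs and a group of positive neurons, and makes four assumptions from some time $T$ on:
\begin{enumerate}
\item each neuron has an output weight equal to the norm of its input weights;
\item the field has a smooth minimum whose depth stays at least $R_0>0$;
\item a band of half-width $d_0$ around the minimum contains the group at time $T$ and never meets an activation boundary;
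\item the supremum of the speed of the minimum is less than $2R_0\sin d_0$.
\end{enumerate}
The angular diameter of the group then decays with exponent at least $2R_0\cos d_0$.

The last three assumptions concern the unknown future of the trajectory. The first fails almost surely under Gaussian initialization, because the imbalance decays but never vanishes. The theorem therefore leaves open whether a randomly initialized network condenses exponentially, what happens on activation boundaries, and what the true rate is.

\paragraph{Main contributions.}
We answer these questions in every input dimension. Our main result, Theorem~\ref{thm:main}, holds for almost every training set and has no hypothesis on the width or the initialization. The parameters converge exponentially. Every neuron that does not vanish as fast as a dead neuron condenses exponentially onto a fixed direction. If the ReLU derivative is selected according to the limiting subdifferential, then every group $G$ of surviving neurons satisfies
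\[
 \diam G(t)=(\kappa+o(1))\,\ee^{-\lambda t},\qquad 0\le\kappa<\infty .
\]
The exponent is the weight decay coefficient itself. We also find the exponent for groups whose amplitude vanishes. Finally, we show that the exponent $\lambda$ cannot be increased, and that exponential condensation fails for some training sets.

\section{Related Work}

\paragraph{Condensation along training.}
Early alignment from small initialization is studied by \citet{maennel}, \citet{bf} and \citet{kumar}. Our proof of Theorem~\ref{thm:groups} adapts the monotone normalized correlation used in that literature to a moving residual. With weight decay, \citet{bbel} prove complete alignment from a small balanced initialization on a particular family of datasets. The closest work is \citet{xu}, whose model, field and notion of condensation we use.

\paragraph{Finitely many directions at equilibrium.}
\citet{wang} identify stationary points of the regularized objective with solutions of convex programs restricted to some activation patterns. Lemma~\ref{lem:finite} is a version of that observation. For noisy SGD in the mean-field limit, \citet{shevchenko} bound the number of knots, and \citet{liang} bound the number of directions in any dimension. The latter bound is $2n-1$ for $n$ scalar inputs. These results describe limiting states and give no rate of angular contraction.

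\paragraph{Conservation laws.}
Balance laws for gradient flow appear in \citet{arora} and \citet{du}, and for neurons with a common activation pattern in \citet{le}. Weight decay turns conservation into decay at rate $2\lambda$ \citep{kunin}. We use the sign of the defect in the pairwise law when two neurons have different patterns.

\paragraph{Convergence and its rate.}
Convergence of the regularized flow is a known consequence of the \L ojasiewicz inequality \citep{bdl,kim}. \citet{kim} also computes relaxation rates at points where the objective is smooth. Local exponential convergence is known under nondegeneracy assumptions for conic particle descent \citep{chizat} and Hadamard parametrizations \citep{ouyang}. We prove the nondegeneracy that we need, simultaneously at all stationary points of all widths. We borrow the idea of generic strict complementarity \citep{dl}, the entropy used for diagonal networks \citep{woodworth}, and the idea of finite-time identification along subgradient curves \citep{lt}.

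\section{Preliminaries}

\subsection{Basic notation}
The Euclidean norm is $|\cdot|$. For $z\in\R^n$ we put $\|z\|_n^2=|z|^2/n$. Let $\sigma(z)=\max(z,0)$. Asymptotic notation refers to $t\to\infty$ unless stated otherwise. The constants $C,\varepsilon>0$ may depend on the trajectory and may change from line to line.

\subsection{Network and training objective}
The samples are $(x_i,y_i)\in\R^d\times\R$ for $1\le i\le n$, and $\tx_i=(x_i,1)$. Neuron $k$ has parameters $\eta_k=(a_k,v_k)\in\R\times\R^{d+1}$, and $\Theta=(\eta_k)_{k=1}^m$. For $\lambda>0$, the training outputs and the objective are
\[
 f_i=\sum_{k=1}^m a_k\sigma(\tx_i\cdot v_k),\qquad
 \Phi(\Theta)=\|f-y\|_n^2+\frac\lambda2|\Theta|^2 .
\]
Define the scaled residual and its \emph{field} by
\[
 c=\frac2n(y-f),\qquad g_c(v)=\sum_i c_i\sigma(\tx_i\cdot v).
\]
This is $-2$ times the residual correlation field of \citet{xu}.

A \emph{mask} for $v$ is a vector $\chi\in[0,1]^n$ with $\chi_i\,\tx_i\cdot v=\sigma(\tx_i\cdot v)$ for all $i$. Thus $\chi_i$ is free exactly when $\tx_i\cdot v=0$. Put $\xi(c,\chi)=\sum_ic_i\chi_i\tx_i$, so that $\xi(c,\chi)\cdot v=g_c(v)$. A \emph{trajectory} is a locally absolutely continuous curve $\Theta(t)$, $t\ge0$, with measurable masks $\chi_k(t)$ for $v_k(t)$, such that almost everywhere
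\begin{equation}\label{eq:flow}
 \dot a_k=g_c(v_k)-\lambda a_k,\qquad
 \dot v_k=a_k\xi_k-\lambda v_k,\qquad \xi_k=\xi(c,\chi_k).
\end{equation}
This allows every selection of the ReLU derivative. A point is \emph{stationary} if the right-hand sides vanish for some masks.

The boundary $\tx_i\cdot v=0$ is \emph{attracting} for neuron $k$ if $a_kc_i<0$, and \emph{repelling} if $a_kc_i>0$. Fractional masks are needed for sliding along attracting boundaries. A trajectory is \emph{admissible} if it does not use them on repelling ones, that is, if almost everywhere
\[
 a_kc_i>0\quad\Longrightarrow\quad \chi_{ki}\in\{0,1\}.
\]

\subsection{Amplitude and pair dynamics}
Write $r_k=|v_k|$, $u_k=v_k/r_k$ and $A_k=|a_k|r_k$. Let $B_k=a_k(0)^2-r_k(0)^2$, and call neuron $k$ \emph{balanced} if $B_k=0$. For two neurons put
\[
 W_{jk}=a_ja_k-v_j\cdot v_k .
\]

\begin{proposition}[Basic dynamics]\label{prop:basic}
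\begin{enumerate}
\item[(a)] Every solution of $\dot\Theta\in-\partial\Phi(\Theta)$, where $\partial$ is the limiting subdifferential, is an admissible trajectory. Such a solution exists from every initial point.
\item[(b)] Every trajectory satisfies $\dot\Phi=-|\dot\Theta|^2$, has finite length, and converges to a stationary point $\Theta^*$.
\item[(c)] Along every trajectory,
\begin{equation}\label{eq:pair}
 \dot W_{jk}=-2\lambda W_{jk}
 +\sum_i c_i(\chi_{ji}-\chi_{ki})\,\tx_i\cdot(a_kv_j-a_jv_k).
\end{equation}
In particular, $a_k^2-r_k^2=\ee^{-2\lambda t}B_k$.
\end{enumerate}
\end{proposition}

Parts (a) and (b) follow from standard arguments, which Appendix~\ref{app:basic} recalls. A star denotes the limit of a quantity along the trajectory.

\subsection{Critical directions and neuron condensation}
A \emph{face} $F$ is a nonempty set consisting of all $v\in\R^{d+1}$ with a given sign vector $(\sgn\tx_i\cdot v)_i$. It is a \emph{cell} if no sign is zero, and it is \emph{live} if the set $\mathcal S_F$ of indices with positive sign is nonempty. Let $N$ be the number of live faces. Then $N\le3^n$, $N=O(n^d)$ for fixed $d$, and $N\le4n-3$ for $d=1$.

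Let $P_F$ be the orthogonal projection onto the span of $F$, and define the linear map $M_Fc=P_F\sum_{i\in\mathcal S_F}c_i\tx_i$. For $v\in F$ and any mask $\chi$ for $v$,
\begin{equation}\label{eq:face}
 P_F\,\xi(c,\chi)=M_Fc,\qquad g_c(v)=M_Fc\cdot v .
\end{equation}

A unit vector $u$ is a \emph{critical direction} of $g_c$ if $g_c(u)\ne0$ and
\begin{equation}\label{eq:critical}
 \xi(c,\chi)=g_c(u)\,u\quad\text{for some mask $\chi$ for $u$.}
\end{equation}
Its \emph{depth} is $|g_c(u)|$ and its \emph{sign} is $\sgn g_c(u)$. The face $F$ of $u$ is live, and \eqref{eq:face} gives $u=\pm M_Fc/|M_Fc|$. A live face cannot contain both $u$ and $-u$. Hence there are at most $N$ critical directions.

Put $Z(u)=\{i:\tx_i\cdot u=0\}$. A critical direction is \emph{regular} if the vectors $c_i\tx_i$, $i\in Z(u)$, are linearly independent. The mask in \eqref{eq:critical} is then unique. Critical directions inside cells, which are the smooth extrema of the field, are always regular.

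For a set $G$ of neurons, let
\[
 \diam G=\max_{j,k\in G}\angle(u_j,u_k),\qquad A_G=\sum_{k\in G}A_k .
\]
The set \emph{condenses} if $\diam G(t)\to0$. For the whole network, let $\Delta(\Theta)$ be the distance from $\Theta$ to the set of parameters whose input weights all lie in a union of $N$ lines through the origin.

\section{Main results}

We first show that groups always form. We then determine the contraction rate of a group with a regular limit. The main theorem combines these results with an analysis of generic data, and the last subsection shows that it is sharp.

\subsection{Formation of groups}

\begin{theorem}[Group formation]\label{thm:groups}
For any data, any width and any trajectory, each neuron satisfies exactly one of the following.
\begin{enumerate}
\item[(i)] It is \emph{inert}: $|\eta_k(t)|\le\ee^{-\lambda t+o(t)}$.
\item[(ii)] There is a critical direction $u$ of $g_{c^*}$, of sign $s$ and depth $\rho\in(0,\lambda]$, such that
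\[
 u_k(t)\to u,\qquad a_k(t)/r_k(t)\to s,\qquad r_k(t)=\ee^{(\rho-\lambda)t+o(t)} .
\]
\end{enumerate}
For $d=1$, at most $2n-1$ critical directions have depth $\lambda$.
\end{theorem}

Appendix~\ref{app:groups} contains the proof. The \emph{group} $G_u$ consists of the neurons of type (ii) with limit $u$, and we consider only nonempty groups. There are at most $N$ groups, and each condenses. A neuron \emph{survives} if $\eta_k^*\ne0$, in which case it belongs to a group of depth $\lambda$. Alternative (i) is needed because a neuron that is strictly inactive on all samples never turns.

The following estimate is not asymptotic and has no explicit dependence on the width.

\begin{proposition}[Time spent away from condensed networks]\label{prop:time}
For every trajectory and every $T\ge0$,
\[
 \int_T^\infty\Delta(\Theta(t))^2\,dt
 \le\frac{2\|y\|_n^2+\ee^{-2\lambda T}\Phi(\Theta(0))}{\lambda^2}.
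\]
\end{proposition}

Suppose that the parameters are initialized as independent centered Gaussians of variance $m^{-2\gamma}$, with $0\le\gamma<1/2$. Then $\mathbb E\,\Phi(\Theta(0))=O(m^{1-2\gamma})$ as $m\to\infty$. At $T=(1-2\gamma)(\log m)/(2\lambda)$, the right-hand side therefore has mean bounded uniformly in $m$.

\subsection{Angular contraction without a drift condition}

Suppose that $a_j$ and $a_k$ have the same sign $s$. The $i$th term of the sum in \eqref{eq:pair} is then $sc_i\Gamma_i$, where
\begin{equation}\label{eq:gamma}
 \Gamma_i=(\chi_{ji}-\chi_{ki})\bigl(|a_k|\,\tx_i\cdot v_j-|a_j|\,\tx_i\cdot v_k\bigr)\ge0
\end{equation}
by convexity of $\sigma$. So attracting boundaries can only decrease $\ee^{2\lambda t}W_{jk}$. We prove that, near a regular direction, repelling boundaries stop separating the neurons of a group after a finite time.

\begin{theorem}[Contraction law]\label{thm:law}
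For any data, let $G=G_u$ be a group whose direction $u$ is regular, with mask $\chi^*$.
\begin{enumerate}
\item[(a)] If the trajectory is admissible, or if $u$ lies in a cell, then the limit
\begin{equation}\label{eq:law}
 \kappa_G=\lim_{t\to\infty}\ee^{\lambda t}\sqrt{A_G(t)}\,\diam G(t)
\end{equation}
exists and is finite.
\item[(b)] If $0<\chi_i^*<1$, then $\tx_i\cdot v_k(t)=0$ for all $k\in G$ and all large $t$. If there are $d$ such indices, then $u_k(t)=u$ for all $k\in G$ after a finite time.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:law} for the proof. For scalar inputs, part (b) gives exact condensation in finite time at a regular boundary extremum whose one-sided slopes are nonzero.

Part (a) covers the setting of \citet{xu}, with a larger exponent. Under their assumptions, the extremum is the direction of $M_Fc(t)$ for a fixed cell $F$, and $|M_Fc(t)|\ge2R_0$. It converges to some $u$, which lies in $F$ because of the band. The velocities $\dot u_k=M_Fc-(M_Fc\cdot u_k)u_k$ force $u_k\to u$. Their group is thus contained in $G_u$, with depth $\rho\ge2R_0$. Equation~\eqref{eq:law} gives $\diam G\le\ee^{-\rho t+o(t)}$, and $\rho>2R_0\cos d_0$.

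\subsection{Exponential condensation for almost all data}

Call a training set \emph{regular} if, at every stationary point of every width, all critical directions of the field are regular.

\begin{proposition}[Regularity is typical]\label{prop:regular}
Fix $\lambda>0$. Let the pairs $(x_i,y_i)$ be independent, and suppose that the law of each $x_i$ gives zero mass to every affine hyperplane. Then the training set is regular almost surely.
\end{proposition}

The label $y_i$ may depend on $x_i$ in any way. Theorem~\ref{thm:law} therefore applies to all groups for noiseless samples of any target function, with random inputs as above. If the labels are generic too, the whole trajectory converges exponentially.

\begin{theorem}[Exponential condensation]\label{thm:main}
Fix $d,n\ge1$ and $\lambda>0$. For Lebesgue-almost every training set, the following holds for every width $m$ and every trajectory, from every initial point.
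\begin{enumerate}
\item[(a)] There is $\varepsilon>0$ with $|\Theta(t)-\Theta^*|=O(\ee^{-\varepsilon t})$. Inert neurons satisfy $|\eta_k(t)|=O(\ee^{-\lambda t})$. The other neurons form at most $N$ groups. If $k\in G_u$ and $u$ has depth $\rho$, then
\[
 |u_k(t)-u|=O(\ee^{-\varepsilon t}),\qquad
 \lim_{t\to\infty}\ee^{2(\lambda-\rho)t}A_k(t)\in(0,\infty).
\]
\item[(b)] If the trajectory is admissible, or if $u$ lies in a cell, then
\[
 \diam G_u(t)=(\kappa+o(1))\,\ee^{-\rho t}\quad\text{for some }\kappa\in[0,\infty).
\]
The neurons of $G_u$ survive if and only if $\rho=\lambda$.
\item[(c)] If the trajectory is admissible, then $\Delta(\Theta(t))=O(\ee^{-\lambda t})$.
\end{enumerate}
\end{theorem}

Both statements are proved in Appendix~\ref{app:generic}. Two rates appear. Amplitudes settle and extrema stop drifting at a rate $\varepsilon$ that depends on the data and on the limit. The neurons of a surviving group approach each other at rate at least $\lambda$, however small $\varepsilon$ is.

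\subsection{Sharpness}

\begin{proposition}[The exponent is exact]\label{prop:exact}
Let $u$ lie in a cell, and suppose that all neurons of $G=G_u$ stay in that cell for $t\ge T$. Then $\kappa_G>0$ in each of the following cases:
\begin{enumerate}
\item[(i)] $G$ contains two balanced neurons with different directions at time $T$;
\item[(ii)] the vectors $\eta_k(T)$, $k\in G$, span a space of dimension at least three.
\end{enumerate}
\end{proposition}

For example, take $n=1$, $m=2$ and $2y_1|\tx_1|>\lambda$. There is a global minimizer with two nonzero neurons along $\tx_1$, and it is stable \citep{absil}. A nearby balanced initialization with distinct directions gives a surviving group whose diameter has exact order $\ee^{-\lambda t}$.

\begin{theorem}[Slow condensation on exceptional data]\label{thm:slow}
Let $d=1$, $\lambda>0$, $m\ge3$, and
\[
 (x_1,x_2,x_3)=(1,-1,-2),\qquad
 y=\Bigl(1+\frac{3\lambda}{2\sqrt2},\;0,\;-\frac{3\lambda}{2\sqrt5}\Bigr).
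\]
On a nonempty open set of initializations, the trajectory is unique and never meets an activation boundary, neurons $1$ and $2$ survive with the same limiting direction, and
\[
 \liminf_{t\to\infty}\,t\,\angle(u_1(t),u_2(t))>0 .
\]
\end{theorem}

The two proofs are in Appendix~\ref{app:sharp}. The open set has positive probability under Gaussian initialization. Hence regularity cannot be dropped from Theorem~\ref{thm:law}, and Theorem~\ref{thm:main} cannot hold for all data.

\section{Discussion}

The constants in Theorems~\ref{thm:law} and~\ref{thm:main} depend on the trajectory, which may spend a long time near a saddle. Proposition~\ref{prop:time} is explicit, but controls only a time integral. For a nonadmissible selection of the ReLU derivative, we prove exponential condensation of boundary groups without identifying the exponent. We do not claim that $\Theta^*$ is a global minimizer or that its directions are those of a target network. When $N\ge m$, the groups may be singletons. All results concern continuous time.

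\section{Conclusion}

For almost all data, weight decay condenses a two-layer ReLU network exponentially from every initialization. Asymptotic balance, a persistent depth and a vanishing drift all follow from the dynamics. The contraction itself comes from a pairwise balance law, which sets the exponent for surviving neurons to $\lambda$.

\begin{thebibliography}{99}\small
\bibitem[Absil and Kurdyka(2006)]{absil} P.-A. Absil and K. Kurdyka. On the stable equilibrium points of gradient systems. \emph{Systems \& Control Letters}, 55, 2006.
\bibitem[Arora et al.(2018)]{arora} S. Arora, N. Cohen and E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. \emph{ICML}, 2018.
\bibitem[Bolte et al.(2007)]{bdl} J. Bolte, A. Daniilidis and A. Lewis. The \L ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. \emph{SIAM J. Optim.}, 17, 2007.
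\bibitem[Boursier and Flammarion(2025)]{bf} E. Boursier and N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. \emph{JMLR}, 2025.
\bibitem[Boursier et al.(2026)]{bbel} E. Boursier, M. Bowditch, M. Englert and R. Lazi\'c. Favorability of loss landscape with regularization requires both large overparametrization and initialization. \emph{TMLR}, 2026. arXiv:2505.22578.
\bibitem[Chizat(2022)]{chizat} L. Chizat. Sparse optimization on measures with over-parameterized gradient descent. \emph{Math. Program.}, 194, 2022.
\bibitem[Drusvyatskiy and Lewis(2011)]{dl} D. Drusvyatskiy and A. S. Lewis. Generic nondegeneracy in convex optimization. \emph{Proc. Amer. Math. Soc.}, 139, 2011.
\bibitem[Du et al.(2018)]{du} S. S. Du, W. Hu and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. \emph{NeurIPS}, 2018.
\bibitem[Kim(2026)]{kim} T. Kim. Grokking on interpolation fibers: Kernel tracking and weight-decay clocks in deep nonlinear networks. arXiv:2612.44264.
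\bibitem[Kumar and Haupt(2024)]{kumar} A. Kumar and J. Haupt. Directional convergence near small initializations and saddles in two-homogeneous neural networks. \emph{TMLR}, 2024.
\bibitem[Kunin et al.(2021)]{kunin} D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. Yamins and H. Tanaka. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. \emph{ICLR}, 2021.
\bibitem[Le and Jegelka(2022)]{le} T. Le and S. Jegelka. Training invariances and the low-rank phenomenon: Beyond linear networks. \emph{ICLR}, 2022.
\bibitem[Lewis and Tian(2022)]{lt} A. S. Lewis and T. Tian. Identifiability, the KL property in metric spaces, and subgradient curves. Preprint, 2022.
\bibitem[Liang et al.(2026)]{liang} S. Liang, T. Jacobs and G. Mont\'ufar. Implicit bias of SGD in multivariate ReLU networks: Effective width collapse. arXiv:2607.03613.
\bibitem[Luo et al.(2021)]{luo} T. Luo, Z.-Q. J. Xu, Z. Ma and Y. Zhang. Phase diagram for two-layer ReLU neural networks at infinite-width limit. \emph{JMLR}, 22, 2021.
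\bibitem[Maennel et al.(2018)]{maennel} H. Maennel, O. Bousquet and S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367.
\bibitem[Ouyang et al.(2024)]{ouyang} W. Ouyang, Y. Liu, T. K. Pong and H. Wang. Kurdyka--\L ojasiewicz exponent via Hadamard parametrization. arXiv:2402.00377.
\bibitem[Rockafellar and Wets(1998)]{rw} R. T. Rockafellar and R. J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.
\bibitem[Rossi and Savar\'e(2006)]{rs} R. Rossi and G. Savar\'e. Gradient flows of non convex functionals in Hilbert spaces and applications. \emph{ESAIM: COCV}, 12:564--614, 2006.
\bibitem[Shevchenko et al.(2022)]{shevchenko} A. Shevchenko, V. Kungurtsev and M. Mondelli. Mean-field analysis of piecewise linear solutions for wide ReLU networks. \emph{JMLR}, 23, 2022.
\bibitem[Wang et al.(2022)]{wang} Y. Wang, J. Lacotte and M. Pilanci. The hidden convex optimization landscape of two-layer ReLU neural networks: An exact characterization of the optimal solutions. \emph{ICLR}, 2022. arXiv:2006.05900.
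\bibitem[Woodworth et al.(2020)]{woodworth} B. Woodworth, S. Gunasekar, J. D. Lee, E. Moroshko, P. Savarese, I. Golan, D. Soudry and N. Srebro. Kernel and rich regimes in overparametrized models. \emph{COLT}, 2020.
\bibitem[Xu et al.(2026)]{xu} C. Xu, P. Lin, Z. Zhou and Z.-Q. J. Xu. Weight decay and neuron condensation: A three-stage analysis of two-layer ReLU networks. arXiv:2610.04533.
\end{thebibliography}

\appendix

\section{Basic dynamics}\label{app:basic}

Differential relations hold almost everywhere. An absolutely continuous function has zero derivative almost everywhere on its zero set. Hence, for any absolutely continuous $v(t)$ and any masks $\chi(t)$ for it,
\begin{equation}\label{eq:chain}
 \ddt\sigma(\tx_i\cdot v)=\chi_i\,\tx_i\cdot\dot v .
\end{equation}
We also use that a limit of masks for $v^{(l)}\to v$ is a mask for $v$.

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
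(a) Fix $\bar\Theta$, with scaled residual $\bar c$. The function
\[
 \Theta\mapsto\Phi(\Theta)+\sum_{k,i}\bar a_k\bar c_i\,\sigma(\tx_i\cdot v_k)
\]
is a polynomial plus a sum of products of two locally Lipschitz functions that both vanish at $\bar\Theta$. It is therefore strictly differentiable at $\bar\Theta$, with gradient $(\lambda\bar a_k-g_{\bar c}(\bar v_k),\lambda\bar v_k)_k$. The limiting subdifferential of a sum of locally Lipschitz functions is contained in the sum of their limiting subdifferentials \citep[Corollary~10.9]{rw}. Since $\partial\sigma(0)=[0,1]$ and $\partial(-\sigma)(0)=\{-1,0\}$, every element of $-\partial\Phi(\bar\Theta)$ has the form \eqref{eq:flow}, with $\chi_{ki}\in\{0,1\}$ whenever $\bar a_k\bar c_i>0$. Along a solution, the masks can be chosen measurably by the measurable selection theorem.

For existence we use the following finite-dimensional case of the existence theorem of \citet{rs}. Let $\Phi$ be locally Lipschitz with compact sublevel sets. Suppose that $\ddt\Phi(\Theta)=\zeta\cdot\dot\Theta$ almost everywhere for each absolutely continuous curve and each measurable $\zeta(t)\in\partial\Phi(\Theta(t))$. Then $\dot\Theta\in-\partial\Phi(\Theta)$ has a solution on every bounded time interval from every point. Our $\Phi$ is coercive, and the chain rule follows from \eqref{eq:chain} and the previous paragraph. Concatenation gives a solution on $[0,\infty)$.

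(b) Equation~\eqref{eq:chain} gives $\dot\Phi=-|\dot\Theta|^2$. So $\Theta$ is bounded and $\Phi$ decreases to some $\Phi_\infty$. For a tuple of faces $\mathbf F=(F_k)$, the function $\Phi$ agrees on $\prod_k(\R\times F_k)$ with a polynomial $\Phi_{\mathbf F}$ defined on the span of this set. By \eqref{eq:face}, while $\Theta$ lies in the set, the projection of $-\dot\Theta$ onto the span is $\nabla\Phi_{\mathbf F}(\Theta)$.

The \L ojasiewicz inequality states that, near any point $\bar\Theta$, a polynomial $P$ satisfies $|P-P(\bar\Theta)|^\vartheta\le C|\nabla P|$ for some $\vartheta\in(0,1)$. There are finitely many tuples, and the accumulation points of the trajectory form a compact set on which $\Phi=\Phi_\infty$. Hence $(\Phi-\Phi_\infty)^\vartheta\le C|\dot\Theta|$ for large $t$, with a single $\vartheta$. As long as $\Phi>\Phi_\infty$, this yields
\[
 |\dot\Theta|\le-C\ddt(\Phi-\Phi_\infty)^{1-\vartheta}.
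\]
If $\Phi$ reaches $\Phi_\infty$, the trajectory stops. So the length is finite. Passing to the limit along times at which $\dot\Theta\to0$ and the masks converge shows that $\Theta^*$ is stationary.

(c) Since $g_c(v_k)=\xi_k\cdot v_k$, differentiation gives
$\dot W_{jk}+2\lambda W_{jk}=(\xi_j-\xi_k)\cdot(a_kv_j-a_jv_k)$.
\end{proof}

\section{Formation of groups}\label{app:groups}

\subsection{Proof of Theorem~\ref{thm:groups}}
Fix a neuron and drop its index. Since $|\dot\eta|\le C|\eta|$, either $\eta\equiv0$, and the neuron is inert, or $\eta$ never vanishes. Assume the latter.

\paragraph{Growth exponent.}
Put
\[
 \omega=\eta/|\eta|=(\bar a,\bar v),\qquad
 V=(g_c(\bar v),\bar a\xi),\qquad
 R=V\cdot\omega=2\bar a\,g_c(\bar v).
\]
Equations~\eqref{eq:flow} and~\eqref{eq:chain} give
\begin{equation}\label{eq:rayleigh}
 \ddt\log|\eta|=R-\lambda,\qquad
 \dot\omega=V-R\omega,\qquad
 \dot R=2|\dot\omega|^2+2\bar a\,g_{\dot c}(\bar v).
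\end{equation}
The function $R$ is bounded, and $|\dot c|\le C|\dot\Theta|$ is integrable. Hence $\int_0^\infty|\dot\omega|^2<\infty$, the function $R$ has a limit $\rho$, and
\begin{equation}\label{eq:Rbound}
 R(t)\le\rho+C\int_t^\infty|\dot\Theta| .
\end{equation}
Thus $|\eta|=\ee^{(\rho-\lambda)t+o(t)}$, and boundedness gives $\rho\le\lambda$. If $\rho\le0$, the neuron is inert.

\paragraph{Limiting direction.}
Let $\rho>0$, and suppose that $\omega(t_l)\to(a',v')$ with $t_l\to\infty$. Since $\int_{t_l}^{t_l+1}|\dot\omega|^2\to0$, we may move $t_l$ within this interval so that \eqref{eq:rayleigh} holds at $t_l$ and $\dot\omega(t_l)\to0$. This does not change the limit. Along a subsequence the masks converge to a mask $\chi$ for $v'$, and
\[
 g_{c^*}(v')=\rho a',\qquad a'\xi(c^*,\chi)=\rho v' .
\]
Taking the inner product of the second equation with $v'$ gives $(a')^2=|v'|^2$. So $(a',v')=(s,u)/\sqrt2$, where $u$ is a critical direction of sign $s$ and depth $\rho$. The accumulation set of $\omega$ is therefore finite. It is also connected, so it is a single point. This proves (ii).

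\paragraph{Scalar inputs.}
For $d=1$ the live faces form a chain of at most $4n-3$ faces, alternately cells and rays. Suppose that a cell contains a critical direction $u$ of depth $\lambda$. A unit vector $u'$ on its boundary differs from $\pm u$, so $|g_{c^*}(u')|=\lambda|u\cdot u'|<\lambda$. Thus no two adjacent faces contain critical directions of depth $\lambda$, and there are at most $2n-1$ such directions. \qed

\subsection{Proof of Proposition~\ref{prop:time}}
Let $F_k$ be the face of $v_k$ at time $t$, and put $\hat v_k=a_kM_{F_k}c/\lambda$. Since $M_F=0$ for faces that are not live, the $\hat v_k$ lie on at most $N$ lines. By \eqref{eq:face}, $\lambda(\hat v_k-v_k)=P_{F_k}\dot v_k$. Hence $\lambda\Delta(\Theta)\le|\dot\Theta|$, and
\[
 \lambda^2\int_T^\infty\Delta^2\le\Phi(\Theta(T)).
\]
Next, homogeneity gives
\[
 -\Theta\cdot\dot\Theta=\lambda|\Theta|^2-2c\cdot f
 =\lambda|\Theta|^2+2\bigl(\|f-y\|_n^2+\|f\|_n^2-\|y\|_n^2\bigr).
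\]
Therefore
\[
 -\dot\Phi=|\dot\Theta|^2\ge-2\lambda\,\Theta\cdot\dot\Theta-\lambda^2|\Theta|^2
 \ge2\lambda\bigl(\Phi-2\|y\|_n^2\bigr).
\]
Integration gives $\Phi(\Theta(T))\le2\|y\|_n^2+\ee^{-2\lambda T}\Phi(\Theta(0))$. \qed

\section{Angular contraction}\label{app:law}

\subsection{The end of boundary crossings}

\begin{lemma}[Confinement]\label{lem:confine}
Consider any trajectory. Let $k\in G_u$, where $u$ is regular with mask $\chi^*$. For all large $t$, $\chi^*$ is a mask for $v_k(t)$. For almost all large $t$ and all $i$,
\begin{equation}\label{eq:integer}
 \chi_{ki}(t)\in\{0,1\}\quad\Longrightarrow\quad\chi_{ki}(t)=\chi_i^* .
\end{equation}
\end{lemma}

\begin{proof}
Let $s$ be the sign of $u$, and write $Z=Z(u)$. For $i\notin Z$ we have $\chi_{ki}=\chi_i^*$ at large times, because $u_k\to u$. We may thus assume $Z\ne\emptyset$. Define
\[
 \nu(t)=s\sum_{i\in Z}c_i^*(\chi_{ki}(t)-\chi_i^*)\tx_i,\qquad
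 H(w)=s\sum_{i\in Z}c_i^*\bigl[\sigma(\tx_i\cdot w)-\chi_i^*\,\tx_i\cdot w\bigr].
\]
Let $K$ be the closed set on which every bracket vanishes.

By regularity, $|\nu|\ge C^{-1}\max_{i\in Z}|\chi_{ki}-\chi_i^*|$. So there is $b>0$ such that $|\nu|\ge b$ whenever \eqref{eq:integer} fails for some $i\in Z$. It does fail when $u_k\notin K$, because a nonzero bracket requires a nonzero preactivation whose mask entry differs from $\chi_i^*$.

We have $\dot u_k=(a_k/r_k)(\xi_k-g_c(u_k)u_k)$. Theorem~\ref{thm:groups} and \eqref{eq:critical} then give $\dot u_k=\nu+o(1)$, uniformly in the choice of mask. Choose $T_0$ so that the error is at most $b/2$ after $T_0$. By \eqref{eq:chain},
\begin{equation}\label{eq:H}
 \ddt H(u_k)=\nu\cdot\dot u_k\ge|\nu|\bigl(|\nu|-b/2\bigr),\qquad t>T_0 .
\end{equation}
On the open set $\{t>T_0:u_k(t)\notin K\}$ this derivative is at least $b^2/2$. No component of the set is unbounded, since $H(u_k)$ is bounded. No bounded component has its left endpoint after $T_0$, since $H(u_k)$ would vanish at both endpoints. Hence $u_k\in K$ for all large $t$, which is the first claim.

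At these times $H(u_k)\equiv0$. So \eqref{eq:H} gives $|\nu|\le b/2$ almost everywhere, and \eqref{eq:integer} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}}
A mask can have a fractional entry only at a zero preactivation, so Lemma~\ref{lem:confine} gives the first claim of (b). If there are $d$ such entries, regularity confines $v_k$ to the line through $u$. Then $u_k=u$ for large $t$.

For (a), let $u$ have sign $s$ and depth $\rho$, and take $j,k\in G$.

\paragraph{Monotonicity.}
For large $t$, both $a_j$ and $a_k$ have sign $s$. Consider the terms $sc_i\Gamma_i$ in \eqref{eq:pair}. If $i\notin Z(u)$, the masks agree and the term vanishes. This covers all $i$ when $u$ lies in a cell. If $i\in Z(u)$, then $c_i^*\ne0$ by regularity. When $sc_i^*<0$, the term is eventually nonpositive by \eqref{eq:gamma}. When $sc_i^*>0$, admissibility and \eqref{eq:integer} give $\chi_{ji}=\chi_{ki}=\chi_i^*$, so the term vanishes. Thus $\ee^{2\lambda t}W_{jk}$ is eventually nonincreasing.

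\paragraph{Correction for imbalance.}
We have $\frac12r_jr_k|u_j-u_k|^2=W_{jk}-(|a_j||a_k|-r_jr_k)$. The last bracket equals $|a_k|(|a_j|-r_j)+r_j(|a_k|-r_k)$. By Proposition~\ref{prop:basic}(c),
\begin{equation}\label{eq:angle}
 \tfrac12\ee^{2\lambda t}r_jr_k|u_j-u_k|^2
 =\ee^{2\lambda t}W_{jk}-\frac{|a_k|B_j}{|a_j|+r_j}-\frac{r_jB_k}{|a_k|+r_k}.
\end{equation}
The first term on the right is bounded above. Using Theorem~\ref{thm:groups}, we obtain
\[
 |u_j-u_k|^2\le C\ee^{-2\lambda t}(r_j^{-2}+r_k^{-2})=\ee^{-2\rho t+o(t)}.
\]
Similarly, $|a_k/r_k-s|\le|a_k^2/r_k^2-1|\le\ee^{-2\rho t+o(t)}$.

\paragraph{Existence of the limit.}
Since $\ddt\log r_k=(a_k/r_k)g_c(u_k)-\lambda$, these bounds show that $\log(r_j/r_k)$ has an integrable derivative. Therefore
\begin{equation}\label{eq:shares}
 q_k=\lim_{t\to\infty}r_k/\sqrt{A_G}\in(0,\infty)\qquad(k\in G).
\end{equation}
The two fractions in \eqref{eq:angle} now converge. The left-hand side is nonnegative, so the monotone term $\ee^{2\lambda t}W_{jk}$ is bounded below and converges too. Hence $\ee^{\lambda t}\sqrt{A_G}\,|u_j-u_k|$ has a finite limit. Finally, $\angle(u_j,u_k)=(1+o(1))|u_j-u_k|$, and we take the maximum over pairs. \qed

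\section{Generic data}\label{app:generic}

At a stationary point, each nonzero neuron satisfies $g_c(v_k)=\lambda a_k$ and $a_k\xi_k=\lambda v_k$. Thus $|a_k|=r_k>0$, and $u_k$ is a critical direction of depth $\lambda$ and sign $\sgn a_k$. In particular, $|M_{F_k}c|=\lambda$ for its face $F_k$.

\subsection{Proof of Proposition~\ref{prop:regular}}

\begin{lemma}[Finitely many residuals]\label{lem:finite}
For fixed data and $\lambda$, only finitely many vectors $c$ occur at stationary points, over all widths.
\end{lemma}

\begin{proof}
Take two stationary points whose nonzero neurons occupy the same set of faces. Let their outputs be $f,f'$ and their scaled residuals $c,c'$. Summing over the nonzero neurons of the first point,
\[
 c\cdot f=\sum_ka_kg_c(v_k)=\lambda\sum_kA_k,\qquad
 c'\cdot f=\sum_ka_k\,M_{F_k}c'\cdot v_k\le\lambda\sum_kA_k .
\]
So $(c-c')\cdot f\ge0$, and by symmetry $(c'-c)\cdot f'\ge0$. The sum of these two expressions is $-\frac n2|c-c'|^2$, so $c=c'$. There are finitely many sets of faces.
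\end{proof}

Almost surely, any $\min(n,d+1)$ of the vectors $\tx_i$ are linearly independent. Then, for every unit vector $u$, the set $Z(u)$ has at most $d$ elements and its vectors $\tx_i$ are independent. It remains to exclude a critical direction $u$ and an index $i\in Z(u)$ with $c_i=0$.

Delete the $i$th term from the loss, keeping the factor $1/n$. Let $U_i$ be the set of all critical directions at all stationary points of this objective. The proof of Lemma~\ref{lem:finite} applies to it, so $U_i$ is finite. It depends only on the other samples.

A stationary point of the full objective with $c_i=0$ is stationary for the deleted objective, with the same critical directions. So the event to be excluded implies that $\tx_i\cdot u=0$ for some $u\in U_i$. The latter event is Borel, being a countable union over widths of semialgebraic sets. Given the other samples, it places $x_i$ in a finite union of affine hyperplanes, so it has probability zero. \qed

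\subsection{A representation with positive amplitudes}
For a critical direction $u$ of sign $s$, put $\phi_u=s\,(\sigma(\tx_i\cdot u))_i\in\R^n$.

\begin{lemma}[Positive representation]\label{lem:positive}
The following holds for almost every training set. Consider a stationary point of any width, with outputs $f^*$ and scaled residual $c^*$. Let $U$ be any set of critical directions of depth $\lambda$ that contains the directions of all nonzero neurons. Then $f^*=\sum_{u\in U}A_u^\dagger\phi_u$ for some strictly positive numbers $A_u^\dagger$.
\end{lemma}

\begin{proof}
Fix the inputs. For each set $\mathcal F$ of faces, let $\pi_{\mathcal F}$ be the Euclidean projection onto the closed convex set
\[
 \mathcal C_{\mathcal F}=\{c:|M_Fc|\le\lambda\text{ for all }F\in\mathcal F\}.
\]
These finitely many maps are Lipschitz. By Rademacher's theorem, for almost every $y$ they are all differentiable at $y'=2y/n$. The exceptional set of training sets is semialgebraic, so it is null by Fubini's theorem. Fix data outside it.

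We may assume $U\ne\emptyset$. Let $F_u$ be the face of $u$, and write $M_u=M_{F_u}$, $\mathcal F=\{F_u:u\in U\}$ and $\pi=\pi_{\mathcal F}$. Then
\[
 |M_uc^*|=\lambda,\qquad M_u^\top M_uc^*=\lambda\phi_u .
\]
So the convex cone $\mathcal Q$ generated by the $\phi_u$ is normal to $\mathcal C_{\mathcal F}$ at $c^*$. We have $f^*\in\mathcal Q$ and $y'=c^*+2f^*/n$. Hence $\pi=c^*$ on $y'+\mathcal Q$, and the derivative of $\pi$ at $y'$ vanishes on the span of $\mathcal Q$.

Each point in the relative interior of $\mathcal Q$ is a strictly positive combination of the generators. Suppose that $f^*$ lies on the relative boundary. Then there is a unit vector $\zeta$ in the span of $\mathcal Q$ with $\zeta\cdot f^*=0$ and $\zeta\cdot\phi_u\le0$ for all $u\in U$. As $\tau\downarrow0$,
\[
 c_\tau:=\pi(y'+\tau\zeta)=c^*+o(\tau).
\]
The origin satisfies all constraints strictly, so the Karush--Kuhn--Tucker conditions give
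\[
 y'+\tau\zeta-c_\tau=\sum_u\mu_uM_u^\top M_uc_\tau,
\]
where $\mu_u\ge0$, and $\mu_u=0$ unless $|M_uc_\tau|=\lambda$. The inner product with $c_\tau$ shows that $\lambda^2\sum_u\mu_u$ is bounded. The inner product with $\zeta$ then gives
\[
 \tau+o(\tau)=\lambda\sum_u\mu_u\,\zeta\cdot\phi_u+o(\tau)\le o(\tau),
\]
a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Proposition~\ref{prop:regular}, applied to Gaussian samples, shows that almost every training set is regular. Fix a regular training set that satisfies Lemma~\ref{lem:positive}, and fix any trajectory. Put $\delta=c-c^*$. All estimates below are for large $t$.

\paragraph{Coordinates for one neuron.}
Let $k\in G_u$, where $u$ has sign $s$, depth $\rho$ and mask $\chi^*$. Let $L_k$ be the matrix with rows $s\chi_i^*\tx_i^\top$, and put $\phi_k=\phi_u$. Then $L_ku=\phi_k$ and $L_k^\top c^*=\rho u$. Write $v_k=\alpha_ku+w_k$ with $w_k\perp u$, and set
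\[
 S_k=\frac{|a_k|+\alpha_k}2,\qquad D_k=\frac{|a_k|-\alpha_k}2,\qquad z_k=\frac{w_k}{S_k}.
\]
By Theorem~\ref{thm:groups}, $z_k\to0$, $|a_k|/S_k\to1$ and $r_k/S_k\to1$.

By Lemma~\ref{lem:confine}, both $\chi_k(t)$ and $\chi^*$ are masks for $v_k$. They agree outside $Z(u)$, so both are also masks for $u$. Hence the neuron's output on the samples is $|a_k|L_kv_k$, and
\[
 s\,\xi_k\cdot u=\rho+\delta\cdot\phi_k,\qquad
 s\,\xi_k\cdot w_k=c\cdot L_kw_k=\delta\cdot L_kw_k .
\]
Substituting into \eqref{eq:flow} gives the exact equations
\begin{align}
 \ddt\log S_k&=\rho-\lambda+\delta\cdot\phi_k+\tfrac12\,\delta\cdot L_kz_k,\label{eq:S}\\
 \tfrac12\ddt|w_k|^2&=|a_k|\,\delta\cdot L_kw_k-\lambda|w_k|^2.\label{eq:w}
\end{align}
Together they imply
\begin{equation}\label{eq:z}
 \ddt|z_k|^2=2\frac{|a_k|}{S_k}\,\delta\cdot L_kz_k-2(\rho+o(1))|z_k|^2
 \le C|\delta|^2-\rho|z_k|^2 .
\end{equation}

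\paragraph{The residual.}
Let $I$ be the set of neurons in groups of depth $\lambda$. All other neurons decay exponentially by Theorem~\ref{thm:groups}. If $I$ is empty, exponential convergence of $\Theta$ follows and we pass to the last step. Otherwise put
\[
 z=(z_k)_{k\in I},\qquad p_k=S_k^2,\qquad h=\sum_{k\in I}(p_k-A_k^*)\phi_k .
\]
Here $p_k\to A_k^*$, which might at this point be zero, and $f^*=\sum_{k\in I}A_k^*\phi_k$.

For $k\in I$ we have $S_k=\ee^{o(t)}$ and $4S_kD_k=|w_k|^2+\ee^{-2\lambda t}B_k$. So $|D_k|\le C(|z|^2+\ee^{-\varepsilon t})$. Since $|a_k|\alpha_k=p_k-D_k^2$, we obtain
\begin{equation}\label{eq:res}
 -\frac n2\,\delta=f-f^*=h+\sum_{k\in I}|a_k|L_kw_k+O\bigl(|z|^4+\ee^{-\varepsilon t}\bigr).
\end{equation}

\paragraph{An entropy estimate.}
Define
\[
 E_0=\frac12\sum_{k\in I}\Bigl[p_k-A_k^*-A_k^*\log\frac{p_k}{A_k^*}+|w_k|^2\Bigr],
\]
omitting the logarithmic term when $A_k^*=0$. Then $E_0\ge0$ and $E_0\to0$. By \eqref{eq:S}, \eqref{eq:w} and \eqref{eq:res},
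\begin{align*}
 \dot E_0&\le\delta\cdot\Bigl(h+\sum_{k\in I}|a_k|L_kw_k\Bigr)
  +\frac12\sum_{k\in I}(p_k-A_k^*)\,\delta\cdot L_kz_k\\
 &\le-\frac n2|\delta|^2+o(1)|\delta||z|+C\ee^{-\varepsilon t}.
\end{align*}
Let $E=E_0+\tau|z|^2$, with $\tau>0$ small and fixed. Adding $\tau$ times \eqref{eq:z} over $k\in I$ and absorbing the cross term gives
\begin{equation}\label{eq:E}
 \dot E\le-C^{-1}\bigl(|\delta|^2+|z|^2\bigr)+C\ee^{-\varepsilon t}.
\end{equation}
In particular,
\begin{equation}\label{eq:tail}
 \int_t^\infty|\delta||z|\le C\bigl(E(t)+\ee^{-\varepsilon t}\bigr).
\end{equation}

\paragraph{Neurons of depth $\lambda$ survive.}
Let $\mathcal K=\{\mu\in\R^I:\sum_k\mu_k\phi_k=0\}$. For $\mu\in\mathcal K$, equation~\eqref{eq:S} gives
\begin{equation}\label{eq:invariant}
 \ddt\sum_{k\in I}\mu_k\log p_k=\sum_{k\in I}\mu_k\,\delta\cdot L_kz_k .
\end{equation}
The right-hand side is integrable by \eqref{eq:tail}, so $\sum_k\mu_k\log p_k$ has a finite limit.

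Apply Lemma~\ref{lem:positive} to the limiting directions of the neurons in $I$, and divide each coefficient equally within its group. This gives $A^\dagger\in(0,\infty)^I$ with $\mu=A^\dagger-A^*\in\mathcal K$. For this $\mu$, a term $\mu_k\log p_k$ converges if $A_k^*>0$, and tends to $-\infty$ if $A_k^*=0$. Therefore $A_k^*>0$ for every $k\in I$.

\paragraph{Exponential decay.}
Put $\ell_k=\log(p_k/A_k^*)$, which tends to zero. We have
\[
 |\ell|\le C|p-A^*|,\qquad |p-A^*|^2\le C\,(p-A^*)\cdot\ell,\qquad
 E\le C\bigl(|p-A^*|^2+|z|^2\bigr).
\]
At a fixed time $t$, decompose $p-A^*=\mu+\mu'$ with $\mu\in\mathcal K$ and $\mu'\perp\mathcal K$. The map $\mu'\mapsto\sum_k\mu_k'\phi_k$ is injective on $\mathcal K^\perp$. With \eqref{eq:res}, this gives
\[
 |\mu'|\le C|h|\le C\bigl(|\delta|+|z|+\ee^{-\varepsilon t}\bigr).
\]
Integrating \eqref{eq:invariant} from $t$ to $\infty$, with $\mu$ held fixed, gives
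$|\mu\cdot\ell(t)|\le C|\mu|(E+\ee^{-\varepsilon t})$. Combining the two bounds,
\[
 |p-A^*|^2\le C(\mu\cdot\ell+\mu'\cdot\ell)
 \le C|p-A^*|\bigl(E+|\delta|+|z|+\ee^{-\varepsilon t}\bigr).
\]
Hence $E\le C(E^2+|\delta|^2+|z|^2+\ee^{-\varepsilon t})$. Since $E\to0$, the term $E^2$ can be absorbed. Inequality~\eqref{eq:E} becomes
\[
 \dot E\le-C^{-1}E+C\ee^{-\varepsilon t}.
\]
So $E$ decays exponentially, and so do $p_k-A_k^*$, $w_k$ and $D_k$ for $k\in I$. This proves $|\Theta-\Theta^*|=O(\ee^{-\varepsilon t})$.

\paragraph{Remaining claims.}
Now $\delta$ decays exponentially. For a neuron in any group, \eqref{eq:z} gives $|u_k-u|\le C|z_k|=O(\ee^{-\varepsilon t})$. Equation~\eqref{eq:S} shows that $\ee^{(\lambda-\rho)t}S_k$ has a finite positive limit, and $A_k/S_k^2\to1$.

Next, $\int_t^{t+1}|\dot\Theta|\le(\Phi(\Theta(t))-\Phi(\Theta^*))^{1/2}$ decays exponentially, because $\Phi$ is locally Lipschitz. For a nonzero inert neuron, \eqref{eq:Rbound} therefore gives $R(t)\le C\ee^{-\varepsilon t}$. By \eqref{eq:rayleigh}, $|\eta_k|=O(\ee^{-\lambda t})$. This completes (a).

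Part (b) follows from \eqref{eq:law} and the asymptotics of $A_k$. For (c), set the inert neurons to zero. In each group choose one neuron $j$ and replace every $v_k$ by $r_ku_j$. By (a) and \eqref{eq:law}, each change is $O(\ee^{-\lambda t})$, and at most $N$ directions remain. \qed

\section{Sharpness}\label{app:sharp}

\subsection{Proof of Proposition~\ref{prop:exact}}
The masks agree for $t\ge T$, so $\overline W_{jk}=\ee^{2\lambda t}W_{jk}$ is constant by \eqref{eq:pair}. Suppose that $\kappa_G=0$. Passing to the limit in \eqref{eq:angle} and using \eqref{eq:shares} gives
\[
 \overline W_{jk}=\frac12\Bigl(B_j\frac{q_k}{q_j}+B_k\frac{q_j}{q_k}\Bigr),\qquad j,k\in G .
\]
If $j$ and $k$ are balanced, then $W_{jk}(T)=0$. Their output weights never vanish, so they have the sign of $u$ at all times. Hence $u_j(T)=u_k(T)$, which excludes (i).

In general, for $\mu\in\R^G$,
\[
 \ee^{2\lambda T}\Bigl[\Bigl(\sum_k\mu_ka_k(T)\Bigr)^2-\Bigl|\sum_k\mu_kv_k(T)\Bigr|^2\Bigr]
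 =\Bigl(\sum_k\mu_k\frac{B_k}{q_k}\Bigr)\Bigl(\sum_k\mu_kq_k\Bigr).
\]
The right-hand side has a nontrivial zero on every two-dimensional subspace. Under (ii), there is a two-dimensional subspace that $\mu\mapsto\sum_k\mu_k\eta_k(T)$ maps injectively into $\{a=0\}$. The left-hand side is negative definite there, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:slow}}
It suffices to treat $m=3$. Further neurons can be started in the open set where all their preactivations are negative. They stay there and do not affect the outputs. Put $\hat x_i=\tx_i/|\tx_i|$, and note that
\[
 \tx_1\cdot\tx_2=0,\qquad \tx_1\cdot\tx_3=-1,\qquad \tx_2\cdot\tx_3=3 .
\]

\paragraph{A flow with frozen masks.}
Fix the masks $\chi_1=(1,0,0)$, $\chi_2=(1,1,0)$ and $\chi_3=(0,1,1)$. Let $\tilde\Phi$ be the polynomial objective with outputs $f_i=\sum_ka_k\chi_{ki}\,\tx_i\cdot v_k$. Put $f^*=(1,0,0)$. Its scaled residual is $c^*=(\lambda/\sqrt2,0,-\lambda/\sqrt5)$, and the vectors $\xi_k^*=\xi(c^*,\chi_k)$ are
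\[
 \xi_1^*=\xi_2^*=\lambda\hat x_1,\qquad \xi_3^*=-\lambda\hat x_3 .
\]
Completing squares gives
\[
 \tilde\Phi=\text{const}+\|f-f^*\|_n^2+\frac\lambda2\sum_k\bigl|v_k-a_k\xi_k^*/\lambda\bigr|^2 .
\]
The minimizers are therefore the points with
\[
 \eta_3=0,\qquad v_1=a_1\hat x_1,\qquad v_2=a_2\hat x_1,\qquad \sqrt2\,(a_1^2+a_2^2)=1 .
\]
Let $\Theta^\circ$ be the minimizer with $a_1=a_2>0$. A local minimizer of a real analytic function is Lyapunov stable for its gradient flow \citep{absil}. So a flow of $\tilde\Phi$ started close enough to $\Theta^\circ$ stays in any prescribed neighborhood. By the \L ojasiewicz inequality it converges to a critical point with the same value, hence to a minimizer. Thus neurons $1$ and $2$ survive with direction $\hat x_1$, and $\eta_3\to0$.

\paragraph{The frozen masks are the true masks.}
Let $K$ be a closed circular cone around $\hat x_3$. Take it so narrow that its nonzero elements have sign vector $(-,+,+)$ and pairwise positive inner products. Take the neighborhood of $\Theta^\circ$ so small that, throughout it, $-\xi_3\in K$, and neurons $1$ and $2$ have positive output weights, positive preactivations on sample $1$ and negative preactivations on sample $3$.

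Write $\zeta_k=\tx_2\cdot v_k$ and $b=-a_3$. Impose the open conditions
\[
 \zeta_1(0)<0<\zeta_2(0),\qquad b(0)>0,\qquad v_3(0)\in\operatorname{int}K .
\]
They hold at points arbitrarily close to $\Theta^\circ$. The equations
\[
 \dot b=-\xi_3\cdot v_3-\lambda b,\qquad \dot v_3=-b\,\xi_3-\lambda v_3
\]
preserve $b>0$ and $v_3\in\operatorname{int}K$. Indeed, while these conditions hold, $\ee^{\lambda t}b$ is nondecreasing and $\ee^{\lambda t}v_3\in v_3(0)+K$. In particular $\zeta_3>0$. Since $c_2=\frac23(b\zeta_3-a_2\zeta_2)$,
\begin{equation}\label{eq:zeta}
 \dot\zeta_1=-\lambda\zeta_1,\qquad
 \dot\zeta_2=\tfrac43a_2b\,\zeta_3-\bigl(\lambda+\tfrac43a_2^2\bigr)\zeta_2 .
\end{equation}
So $\zeta_1<0<\zeta_2$ at all times. The frozen flow is thus a trajectory of \eqref{eq:flow} with no zero preactivation. It is the only trajectory from its initial point, because the vector field is smooth near each of its points.

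\paragraph{The lower bound.}
Let $S=b+\hat x_3\cdot v_3$. Then $S\to0$ and $b+|v_3|\le CS$. We have
\[
 \dot S=-(\xi_3-\xi_3^*)\cdot(v_3+b\hat x_3),\qquad
 |\xi_3-\xi_3^*|\le C(|f_2|+|f_3|)\le C(\zeta_2+S^2).
\]
In particular $\dot S/S\to0$. By \eqref{eq:zeta}, for large $t$,
\[
 \ddt\frac{\zeta_2}{S^2}\le C-\frac\lambda2\,\frac{\zeta_2}{S^2}.
\]
Hence $\zeta_2\le CS^2$. It follows that $\dot S\ge-CS^3$, and so $S^2\ge1/(Ct)$ for large $t$.

Because $b^2-|v_3|^2=O(\ee^{-2\lambda t})$, we get $b/|v_3|\to1$. Since $v_3\in K$, this gives $b\zeta_3\ge1/(Ct)$. Equation~\eqref{eq:zeta} now yields $\dot\zeta_2\ge1/(Ct)-C\zeta_2$. Integrating over $[t-1,t]$ gives $\zeta_2(t)\ge1/(Ct)$. Finally, since $\zeta_1<0$,
\[
 \sqrt2\,\angle(u_1,u_2)\ge\tx_2\cdot(u_2-u_1)\ge\frac{\zeta_2}{r_2}\ge\frac1{Ct}.
\]
This proves the theorem. \qed

\end{document}
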